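\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\col}{\mathit{col}}
\newcommand{\last}{\mathit{last}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\start}{\mathit{start}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\down}{{\downarrow}}
\newcommand{\set}{\mathsf{set}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\back}{\mathsf{back}}

\begin{document}
\title{The Memory Cost of Best-Effort Strategies\\ for $\omega$-Regular Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much memory Player~1 needs in order to do his best from the
losing states of a game on a finite graph. Suppose that the goal is
$\omega$-regular, has at most $r$ residuals, and admits winning strategies
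with $m$ memory states in all games. For all $r,m\geq 2$, we determine the
worst case up to constant factors. It is $\Theta(r+m)$ for strongly winning
strategies, $\Theta(rm)$ for subgame perfect strategies, and
\[ \Theta\Bigl(\frac{rm}{1+\log_r m}+r^{2/3}m\Bigr) \]
for admissible strategies. Thus, the product construction for admissible
strategies is optimal when $m$ is polynomial in $r$, while for very large $m$
it can be improved by a factor of order $r^{1/3}$, and no more.
Strategies are deterministic, their memory reads edges, games may contain
uncolored states, and the number of colors is not fixed.
\end{abstract}

\section{Introduction}

In a game on a finite graph, two players move a token forever, and Player~1
wins if the resulting sequence of colors belongs to a given \emph{goal}.
When the game models a synthesis problem, a strategy of Player~1 becomes a
controller, and its number of memory states measures the size of that
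controller. The memory of \emph{winning} strategies is well understood for
Muller goals~\cite{DJW97} and safety goals~\cite{CFH14}, and it can be computed
for every $\omega$-regular goal~\cite{CO25b}.

A winning strategy, however, may do anything when the game starts in a losing
state. In this paper we ask how much larger a controller must be if it has to
behave sensibly there too.

\subsubsection{Criteria for losing states.}
Faella~\cite{Fae08} compared several ways to make this requirement precise.
A strategy is \emph{subgame perfect} if it wins after every history from which
victory can be forced. It is \emph{strongly winning} if it does so after those
histories that it can itself produce. It is \emph{admissible} if no other
strategy dominates it. Admissibility has also been studied in multi-player
games~\cite{Ber07,BRS14} and, under the name of best-effort synthesis, for
temporal specifications~\cite{ADR21}.

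Two theorems of~\cite{Fae08} identify cases in which best effort costs no
memory. A positional goal has positional subgame perfect strategies. If it is
also prefix-independent, it has positional admissible strategies. An example
shows that prefix-independence cannot simply be dropped, and the goals with
positional admissible strategies are investigated further in~\cite{Fae09}.
Beyond $\omega$-regular goals, there are games in which finite memory suffices
for winning but not for subgame perfection~\cite{LPR18}.

\subsubsection{The cost in memory.}
Both hypotheses have a quantitative version. A goal is positional when the
memory $m$ of its winning strategies is $1$, and it is prefix-independent when
its number $r$ of residuals is $1$. For arbitrary $r$ and $m$, one can keep
track of the current residual and then proceed as for a prefix-independent
goal. This product construction gives $rm$ memory states for each of the three
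criteria. We are not aware of a better general bound in the literature, nor of
lower bounds in terms of both parameters.

We prove that, for $\omega$-regular goals and all $r,m\geq2$, the worst cases
are as follows.
\[
\begin{array}{l@{\qquad}l}
\text{strongly winning:} & \Theta(r+m),\\[2pt]
\text{subgame perfect:}  & \Theta(rm),\\[2pt]
\text{admissible:} & \Theta\bigl(rm/(1+\log_r m)+r^{2/3}m\bigr).
\end{array}
\]
The constants are absolute. As in~\cite{Zie98,CO25b}, games may have uncolored
parts, and $m$ is measured over all such games. The number of colors in our
examples grows with the parameters.

The first line shows that Faella's theorem on positional goals has no
counterpart for $m=2$. The first two lines show that his distinction between
strongly winning and subgame perfect strategies is the difference between a sum
and a product. The third line is our main result. The overhead of admissibility
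is a factor of order $r$ as long as $m$ is polynomial in $r$. It then decreases
until $m$ reaches $r^{r^{1/3}}$, and remains of order $r^{2/3}$ from there on.

The reason is that a player who cannot force a win has to keep offering his
opponent some winning cycle. Storing a cycle may take $m$ memory states, and
each residual may seem to need its own copy. Several residuals can in fact
share a copy, provided that the strategy forgets which of them is the true one.
We construct two families of goals that obstruct this sharing in different
ways, and then give a strategy whose size matches the larger of the two lower
bounds.

\subsubsection{Techniques.}
We borrow the operation of detaching a path from~\cite{Fae08}. Storing a
pessimistic estimate of the current residual is an idea of Colcombet, Fijalkow
and Horn~\cite{CFH14}, developed by Casares and Ohlmann~\cite{CO25a}. The gadget
in which Player~1 names a residual and Player~2 challenges it is also
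from~\cite{CFH14}. The ordered sets underlying our goals are variants of
Kozachinskiy's rope ladder~\cite{Koz22}, which he used to separate general from
chromatic memory. As in~\cite{BFRV23}, we analyze a memory state through the set
of residuals compatible with it.

\section{Definitions}\label{sec-def}

We write $[n]$ for $\{1,\dots,n\}$. A \emph{goal} is an $\omega$-regular set
$F\subseteq C^\omega$, where $C$ is a finite set of colors. A \emph{game}
$G=(S_1,S_2,\delta,\col,F)$ has a finite set of states $S=S_1\uplus S_2$, a set
of edges $\delta\subseteq S\times S$, and a coloring
$\col:S\to C\cup\{\varepsilon\}$. States labeled by the empty word
$\varepsilon$ are \emph{blank}. Every state must have a successor, and every
cycle must contain a state that is not blank. A \emph{history} is a nonempty
finite path $\rho$, and $\last(\rho)$ is its last state.

\subsubsection{Strategies and memory.}
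A \emph{strategy} $\sigma$ selects a successor for every history that ends in
$S_1$. An \emph{outcome} of $\sigma$ from $\rho$ is an infinite path that
extends $\rho$ and obeys $\sigma$ from then on. A history is \emph{consistent}
with $\sigma$ if it is a prefix of an outcome from its first state.

A \emph{machine} consists of a finite set $M$ of memory states, an
initialization map $S\to M$, an update map $M\times\delta\to M$, and a map
$S_1\times M\to S$ that selects successors. It defines a strategy in the usual
way. Since updates read edges, memory states can be renamed separately at each
state of the game. Hence, to obtain $k$ memory states, it suffices to use at
most $k$ of them at each $s\in S$.

\subsubsection{Residuals.}
The \emph{residuals} of $F$ are the sets $u^{-1}F=\{x\mid ux\in F\}$ with
$u\in C^*$, and $\res(F)$ is their number. For a path $\pi=s_0s_1\ldots$, let
$w(\pi)=\col(s_1)\col(s_2)\ldots$; note that $s_0$ is skipped. We concatenate
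paths by identifying the last state of one with the first state of the next.
For a residual $R$ and a finite path $\pi$, put $R\pi=w(\pi)^{-1}R$. If
$R\subseteq R'$, then $R\pi\subseteq R'\pi$.

A \emph{position} is a pair $(s,R)$ such that $R=(u\,\col(s))^{-1}F$ for some
$u\in C^*$. The position of a history $\rho$ is
$(\last(\rho),\col(\rho)^{-1}F)$. Positions form a graph, in which an edge
$e=(s,s')$ leads from $(s,R)$ to $(s',Re)$. A position $(s,R)$ is
\emph{winning} if Player~1 can ensure that the infinite path $\pi$ from $s$
satisfies $w(\pi)\in R$. It is \emph{live} if some infinite path from $s$ does
so. Predecessors of live positions are live. A history is winning, or live, if
its position is.

\subsection{Best-Effort Criteria}

A strategy \emph{wins from} $\rho$ if all its outcomes from $\rho$ satisfy the
goal. Following~\cite{Fae08}, a strategy $\sigma$ is
\begin{itemize}
\item \emph{winning} if it wins from every winning history of length one;
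\item \emph{strongly winning} if it wins from every winning history consistent
with $\sigma$;
\item \emph{subgame perfect} if it wins from every winning history;
\item \emph{cs-winning} (cooperatively strongly winning) if, from every live
history consistent with $\sigma$, some outcome of $\sigma$ satisfies the goal;
\item \emph{admissible} if no strategy wins against a strictly larger set, with
respect to inclusion, of pairs formed by an initial state and a strategy of
Player~2.
\end{itemize}
We use admissibility only through the next result. It applies to our games by
regarding $\varepsilon$ as one more color.

\begin{theorem}[{\cite[Theorem 2]{Fae08}}]\label{thm-faella}
The admissible strategies are exactly those that are both strongly winning and
cs-winning.
\end{theorem}

Let $\mem(F)$ be the least $m$ such that every game with goal $F$ has a winning
strategy with $m$ memory states. Let $\SW(r,m)$ be the least $k$ such that every
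game whose goal satisfies $\res(F)\leq r$ and $\mem(F)\leq m$ has a strongly
winning strategy with $k$ memory states. Define $\SP(r,m)$ and $\AD(r,m)$
likewise for subgame perfect and admissible strategies.

All three numbers are at least $m$. Indeed, the goal of seeing each of $m$
colors infinitely often has one residual and is won with $m$ memory states, and
it needs that many when Player~1 chooses all colors at a single state.

\section{Strongly Winning and Subgame Perfect Strategies}\label{sec-sw}

This section settles the two simpler criteria and introduces the tools used for
the third. We begin with a consequence of the detach operation.

\begin{lemma}\label{lem-uniform}
Let $G$ be a game with $\mem(F)\leq m$. There are a machine with $m$ memory
states and, for each winning position $(s,R)$, a memory state $\iota(s,R)$, such
that the machine started at $s$ with memory $\iota(s,R)$ ensures $w(\pi)\in R$.
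\end{lemma}
\begin{proof}
For each winning position $(s,R)$, choose $u$ with $R=(u\,\col(s))^{-1}F$, and
add a path of new states that spells $u$ and then enters $s$. The first state of
this path is winning. Take a winning machine for the enlarged game, and let
$\iota(s,R)$ be its memory on arriving at $s$ along this path.
\qed
\end{proof}

\begin{lemma}\label{lem-easy}
$\SW(r,m)\leq r+m$ and $\SP(r,m)\leq rm$.
\end{lemma}
\begin{proof}
For the first bound, store the current residual until the position $(s,R)$ is
winning. Then discard it, and run the machine of Lemma~\ref{lem-uniform} from
$\iota(s,R)$ forever.

For the second bound, store both the residual and a memory state of that
machine. On arriving at a winning position $(s,R)$, restart the machine in
$\iota(s,R)$, unless the previous position was winning and the last edge was
allowed by the machine. An outcome from a winning history involves no further
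restart, so it satisfies the goal.
\qed
\end{proof}

\subsection{Towers}

For a lower bound, we need goals with small winning memory. Consider a
deterministic automaton with a partial transition function and B\"uchi or
co-B\"uchi acceptance on transitions. Let $L(q)$ be the language accepted from
$q$. The automaton is \emph{layered} if its states are divided into totally
ordered levels, no transition increases the level, and $L(q)\subseteq L(q')$
whenever $q$ has lower level than $q'$.

\begin{lemma}\label{lem-layered}
If $F$ is recognized by a layered automaton with at most $m$ states in each
level, then $\mem(F)\leq m$.
\end{lemma}
\begin{proof}
In the product of a game with the automaton, Player~1 wins from $(s,q)$ if he
can ensure $w(\pi)\in L(q)$ from $s$. One positional strategy wins from all such
pairs~\cite{EJ91}. Let $M_s$ consist of the states $q$ of least level among those
for which he wins from $(s,q)$. Then $|M_s|\leq m$.

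At $s$, store an element of $M_s$ and follow the positional strategy. On moving
to $s'$, compute the next automaton state $q'$; Player~1 still wins from
$(s',q')$. If $q'\notin M_{s'}$, replace it by an element of $M_{s'}$, which has
strictly lower level. Treat a winning initial state in the same way.

The stored level never increases, so a play has finitely many replacements.
After the last one, the rest of the color sequence is accepted from the stored
state. Each replacement passes to a state whose language is contained in the
previous one. By backward induction, the whole sequence belongs to $F$.
\qed
\end{proof}

All our goals are built on the following structure. A \emph{tower} has finitely
many totally ordered \emph{levels}, each with a set of \emph{values} of the form
$\{0,\dots,j\}$. A \emph{configuration} $(x,a)$ is a level together with one of
its values. We write $(x,a)\leq(y,b)$ if $x<y$ or $(x,a)=(y,b)$.

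Each color $c$ acts on configurations as a partial map that is monotone: if
$q\leq q'$ and $qc$ is defined, then $q'c$ is defined and $qc\leq q'c$. Every
total map that preserves levels is monotone, and so are the following.
\begin{itemize}
\item The \emph{guard} $?q$ fixes all configurations $q'\geq q$ and is undefined
on the others.
\item The color $\down$ moves to the next lower level and sets the value to $0$.
It is undefined on the lowest level.
\end{itemize}
A word is \emph{safe from $q$} if the action of each of its finite prefixes is
defined on $q$. It is \emph{safe} if it is safe from the initial configuration,
which has the highest level and value $0$. A history with a safe color sequence
thus has a configuration.

In the games used for lower bounds, named states are blank. A move
\emph{reading} a word passes through a path of fresh states colored by that
word. We only consider histories that begin at a state of Player~2 called
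$\start$.

\subsection{A Ladder}

Fix $n,k\geq1$. Take the tower with levels $[n]$ and values $\{0,1\}$. The colors
are the guards, $\down$, the \emph{ticks} $1,\dots,k$, which act as the identity,
and the colors $\set_\alpha:(x,a)\mapsto(x,\alpha_x)$ for $\alpha\in\{0,1\}^n$.
The goal $F$ consists of the safe words that contain every tick infinitely often.

The residual of a safe word depends only on its configuration, so
$\res(F)\leq2n+1$. The B\"uchi automaton that stores the configuration and the
next awaited tick is layered, so $\mem(F)\leq2k$.

\begin{lemma}\label{lem-ladder}
$\SP(2n+1,2k)\geq2nk$ and $\SW(2n+1,2)\geq2n$.
\end{lemma}
\begin{proof}
From $\start$, Player~2 moves to $h$ reading $\down^j$ for some $0\leq j<n$. From
$h$ she moves to $v$ reading any $\set_\alpha$. From $v$, Player~1 either returns
to $h$ reading any tick, or moves to a state $\ask_x$ with $x\in[n]$. From
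$\ask_x$ he returns to $h$ reading $?(x,0)$ or $?(x,1)$. Every safe history that
ends in $h$ or $v$ is winning.

Fix a subgame perfect machine. Let $K(\mu)$ be the set of configurations of the
safe histories that end in $v$ with memory $\mu$, and let $L(\mu)$ be the set of
their levels. The set $K(\mu)$ cannot contain both $(x,0)$ and $(x,1)$.
Otherwise, moving to $\ask_x$ would give two winning histories that have the same
memory but require different guards.

Let $L=L(\mu)$ be maximal under inclusion, and let $\alpha\in\{0,1\}^n$. Take a
safe history of level $\min L$ that ends in $v$ with memory $\mu$. Let the machine
continue it against an opponent who always reads $\set_\alpha$. The continuation
is safe and contains all ticks infinitely often. By monotonicity, it is safe from
every configuration in $K(\mu)$. Hence the memory $\nu$ at any later visit to $v$
satisfies $K(\nu)\supseteq\{(x,\alpha_x)\mid x\in L\}$, and equality follows from
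maximality and the previous paragraph. At least $k$ different $\nu$ occur, since
$\nu$ determines the choice at $v$. The maximal sets $L$ cover $[n]$, so
\[ |M|\;\geq\; k\sum_{L\text{ maximal}}2^{|L|}
      \;\geq\; k\sum_{L\text{ maximal}}2|L|\;\geq\;2nk. \]

For the second bound, take $k=1$, give $v$ to Player~2, and let the guards lead to
a sink colored by the tick. Every history ending in $v$ or $\ask_x$ is now
consistent with every strategy, and a history of level $x$ ending in $\ask_x$ is
winning. So, for a strongly winning machine, $K(\mu)$ again has at most one
element per level. If $L=L(\mu)$ is maximal, reading the tick and then
$\set_\alpha$ leads to a memory state $\nu$ with
$K(\nu)=\{(x,\alpha_x)\mid x\in L\}$. The same count gives $|M|\geq2n$.
\qed
\end{proof}

Lemmas~\ref{lem-easy} and~\ref{lem-ladder}, with the lower bound $m$ of
Section~\ref{sec-def}, give the following.

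\begin{theorem}\label{thm-sw}
For $r,m\geq2$, we have $\SW(r,m)=\Theta(r+m)$ and $\SP(r,m)=\Theta(rm)$.
\end{theorem}

The ladder does not depend on blank states: they can be given an extra color that
acts as the identity. So, in the fully colored games of~\cite{Fae08} as well,
winning memory $2$ implies no bound on the memory of strongly winning strategies.

\section{Admissible Strategies}\label{sec-adm}

We first prove one lower bound for each term of our formula, and then the matching
upper bound. Both lower bounds hold already for cs-winning strategies.

The two games share the following feature. From a state $h$, Player~2 may move to
a state $v$, from which Player~1 returns to $h$ reading a tick of his choice. We
call this a \emph{tick round}. Given a machine, let $\theta(\mu)$ be its memory
after a tick round that starts with memory $\mu$. If an outcome eventually consists
of tick rounds, its memory at $h$ eventually runs around a cycle of $\theta$.
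Distinct cycles of $\theta$ are disjoint.

\subsection{Small Winning Memory}

In the first construction, a strategy that confuses $d$ levels can be forced to
remember $d$ values at once.

Fix $n,k\geq1$ and $E\geq2$. The levels are $[2n]$. The multiples of $E$ are
\emph{wide} and have values $0,\dots,E-1$. The other levels have only the value
$0$. There are fewer than $4n$ configurations. The colors are:
\begin{itemize}
\item the guards;
\item the ticks $1,\dots,k$, which act by $(x,a)\mapsto(x,0)$;
\item the \emph{jumps}. A jump is a partial map $f$ from levels to configurations,
with upward closed domain, such that $f(x)\leq f(y)$ for all $x<y$ in the domain.
It acts by $(x,a)\mapsto f(x)$.
\end{itemize}
The \emph{level map} of a jump $f$ sends $x$ to the level of $f(x)$. The level map
of a guard, a tick or a blank state is the identity. A sequence $f_1f_2\ldots$ of
level maps \emph{leaks} if there are levels $x_j$ such that, for all large $j$,
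\[ f_j(x_{j-1})\text{ is defined}\quad\text{and}\quad x_j\leq f_j(x_{j-1}), \]
with strict inequality infinitely often. This property is $\omega$-regular and
prefix-independent. It is not affected by inserting finitely many identities between
consecutive maps.

Let $P$ be the set of words whose level maps leak, and let
$T=C^*(1\,2\cdots k)^\omega$. The goal $F$ consists of the safe words in $P\cup T$.
Since $P\cup T$ is prefix-independent, $\res(F)\leq4n$.

Jumps can raise the level, so Lemma~\ref{lem-layered} does not apply. The role of
$P$ is to spare Player~1 from counting how far he has climbed, in the spirit of
progress-consistency~\cite{BCRV22}. We need the following result on games with
colored edges. In it, \emph{positional} means that one positional strategy wins from
all vertices from which Player~1 can win.

\begin{theorem}[{\cite[Theorem 3.3]{CO26}}]\label{thm-lift}
Suppose that an $\omega$-regular objective is positional in all finite games in which
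every edge is colored and Player~1 owns every vertex. Then it is positional in all
edge-colored games.
\end{theorem}

\begin{lemma}\label{lem-leak}
Let each edge carry a level map and possibly a mark. The objective $\Omega$, which
requires that the maps leak or that finitely many marks occur, is positional.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm-lift}, we may consider a finite graph owned by Player~1. We claim
that a vertex with a path satisfying $\Omega$ can reach a simple cycle whose repetition
satisfies $\Omega$. This is clear if the path has finitely many marks.

Otherwise the path leaks. It then contains a closed walk, with maps $f_1,\dots,f_l$, for
which there are levels $x_0,\dots,x_l=x_0$ such that $x_j\leq f_j(x_{j-1})$ for all $j$,
strictly at least once. Take a shortest reachable walk with this property. If it is not
simple, then after a rotation it splits into two closed walks, one going from a level $x$
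to a level $y$ and the other from $y$ to $x$. If $x=y$, the one containing a strict
inequality is a shorter example. If $x<y$, we get a shorter example by lowering the final
level of the first walk to $x$. The case $y<x$ is symmetric. This proves the claim.

Now select such a simple cycle, and direct towards it every vertex that can reach it.
Remove these vertices and repeat; no remaining vertex has an edge to a removed one. Since
$\Omega$ is prefix-independent, the resulting positional strategy wins wherever possible.
\qed
\end{proof}

\begin{lemma}\label{lem-wide-mem}
$\mem(F)\leq E+k$.
\end{lemma}
\begin{proof}
Fix a game. Call $(s,q)$ \emph{good} if Player~1 can ensure from $s$ that $w(\pi)$ is safe
from $q$ and lies in $P\cup T$. Let $x(s)$ be the least level of such a $q$, if there is one.

We build an edge-colored game. Its vertices are the triples $(s,q,\tau)$ such that $(s,q)$ is
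good, $q$ has level $x(s)$, $\tau\in[k]\cup\{\bot\}$, and $q$ has value $0$ if
$\tau\neq\bot$. There are at most $E+k$ vertices for each $s$, and they belong to the owner of
$s$. For each $(s,s')\in\delta$ such that $q'=q\,\col(s')$ is defined and $(s',q')$ is good, the
vertex $(s,q,\tau)$ has one edge, as follows.
\begin{itemize}
\item If $q'$ has level $x(s')$, the edge leads to $(s',q',\tau')$. Here $\tau'=\tau$ if $s'$ is
blank, $\tau'=\col(s')$ if this color is a tick, and $\tau'=\bot$ otherwise.
\item If $q'$ has a higher level, the edge is a \emph{fall}, and leads to some vertex
$(s',q'',\bot)$.
\end{itemize}
Player~2 keeps all her moves, and Player~1 keeps at least one. The edge carries the level map of
$s'$. It is marked if it is a fall, or if $s'$ has a color other than the tick that cyclically
follows $\tau$. When $\tau=\bot$, every color causes a mark.

Player~1 wins $\Omega$ from every vertex. He follows a strategy showing that $(s,q)$ is good, and
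switches to a new one after each fall. If there are infinitely many falls, the levels of the
vertices visited show that the play leaks. Otherwise the color sequence lies in $P$ or in $T$, and
in the second case there are finitely many marks.

By Lemma~\ref{lem-leak}, he wins positionally. This gives a strategy with $E+k$ memory states in the
original game. At a winning initial state $s$, start from a vertex $(s,q,\bot)$ in which $q$ is at
most the true configuration. By monotonicity, the stored configuration remains at most the true one,
so every outcome is safe. Every outcome also leaks or has finitely many marks, so it lies in $P\cup T$.
\qed
\end{proof}

\begin{theorem}\label{thm-small}
Let $d\geq1$ be an integer with $E^{d-1}\geq k$ and $dE\leq n$. Then
\[ \AD(4n,E+k)\geq \frac{nk}{2d}. \]
\end{theorem}
\begin{proof}
For each $J\subseteq[n]$ with $|J|\leq n/E$, fix a strictly increasing map $e_J:[n]\to[2n]$ that
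sends $J$ to wide levels. The greedy choice works, since it skips at most $E-1$ levels for each
element of $J$. For $\alpha\in\{0,\dots,E-1\}^n$ vanishing outside $J$, define the jumps
\begin{align*}
\up_{J,\alpha}(i)&=(e_J(i),\alpha_i) &&\text{for } i\leq n,\\
\back_J(x)&=(\max\{i\in[n]\mid e_J(i)\leq x\},\,0) &&\text{for } x\geq e_J(1),
\end{align*}
with $\up_{J,\alpha}(i)=\up_{J,\alpha}(n)$ for $i>n$.

From $\start$, Player~2 moves to $h$ reading a constant jump to $(i,0)$, for some $i\in[n]$. At $h$
she starts either a tick round or an \emph{excursion}, which moves to a state $h_J$ reading some
$\up_{J,\alpha}$. At $h_J$ she either returns to $h$ reading $\back_J$, or moves to $\ask_{J,i}$ for
some $i\in J$. There Player~1 chooses a value $a$, and returns to $h$ reading $?(e_J(i),a)$ and then
$\back_J$. A safe history has the same configuration $(i,0)$ at all its visits to $h$, and it is live
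at these visits.

No play of this game leaks. If there are finitely many excursions, the level maps are eventually the
identity, and the claim is clear. Otherwise, the levels $x_j$ witnessing a leak are eventually at most
$n$ at each visit to $h$. They cannot increase from one visit to the next. Moreover, they decrease
whenever a strict inequality occurs in between, because $\back_J$ sends levels below $e_J(i)$ to levels
below $i$. This cannot happen infinitely often.

Fix a cs-winning machine. For each $i\in[n]$, it has an outcome that starts with the jump to $(i,0)$ and
satisfies the goal. This outcome lies in $T$. Its memory therefore ends in a cycle $Z_i$ of $\theta$,
whose length is at least $k$. If there are at least $n/(2d)$ distinct cycles $Z_i$, we are done.

Suppose that there are fewer. Group the levels $i\in[n]$ according to $Z_i$, and cut each group into sets
of size $d$, discarding fewer than $d$ elements per group. More than $n/(2d)$ sets result. Keep
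$y=\lfloor n/(dE)\rfloor\geq1$ of them, and let $J$ be their union. Then $|J|\leq n/E$.

Let $L(\mu)$ be the set of levels of the safe consistent histories that end in $h$ with memory $\mu$. We have
$i\in L(\mu)$ for all $\mu\in Z_i$. Hence each of the $y$ sets is contained in some $L(\mu)$ that is maximal
under inclusion. For each maximal set $L$, fix $\mu$ with $L(\mu)=L$. For $\alpha$ vanishing outside
$L\cap J$, let $\nu_{L,\alpha}$ be the memory on reaching $h_J$ from $(h,\mu)$ through $\up_{J,\alpha}$.

These memory states are pairwise distinct. Suppose that $\nu_{L,\alpha}=\nu_{L',\alpha'}$. Returning directly
to $h$ gives a memory state whose set contains $L\cup L'$, so $L=L'$. If $\alpha_i\neq\alpha'_i$ for some
$i\in L\cap J$, then moving to $\ask_{J,i}$ gives two live consistent histories with the same memory and with
configurations $(e_J(i),\alpha_i)$ and $(e_J(i),\alpha'_i)$. The machine selects the same guard after both,
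and makes one of them unsafe. This contradicts the assumption that it is cs-winning.

A maximal set containing $j\geq1$ of the $y$ sets thus accounts for at least $E^{jd}\geq jE^d$ memory states.
Consequently,
\[ |M|\;\geq\; yE^d\;\geq\;\frac{nE^{d-1}}{2d}\;\geq\;\frac{nk}{2d}. \]
Lemma~\ref{lem-wide-mem} and Theorem~\ref{thm-faella} complete the proof.
\qed
\end{proof}

\subsection{Large Winning Memory}

The previous bound weakens as $k$ grows, since remembering several values becomes cheap compared with storing
a cycle. In the second construction, a cycle shared by many levels must itself be long. Each level has a modular
counter, which the cycle has to restore. The goal leaves Player~1 enough freedom to restore the counter of any
one level with a short cycle, but not those of many levels together.

Fix $b\geq2$ and $k\geq1$, and put
\[ N=b^3,\qquad m_0=k(N+b^2)^{b-1}. \]
The levels are the pairs $(p,i)$ with $1\leq i<p\leq b$ and $\gcd(i,p)=1$, in lexicographic order. Their number is
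$n=\sum_{p=2}^b\varphi(p)=\Theta(b^2)$, where $\varphi$ is Euler's function. Level $(p,i)$ has the values
$0,\dots,p-1$. The colors are the guards, $\down$, and the ticks $1,\dots,b+1$. Ticks preserve levels. At level
$(p,i)$, tick $j$ adds to the value, modulo $p$,
\[
0\ \text{ if } j<p,\qquad 1\ \text{ if } p\leq j\leq b,\qquad
1+i-N^{b-p+1}\ \text{ if } j=b+1.
\]

A \emph{lap} is a word of ticks in which $b+1$ occurs exactly once, at the end. For $u\in[b]$, cutting a lap after
each tick greater than $u$ divides it into \emph{$u$-blocks}. The \emph{size} of a $u$-block is its number of ticks
that are at least $u$. A lap has a single $b$-block. For $u\geq2$, the sizes of its $u$-blocks add up to its number of
$(u-1)$-blocks, and the sizes of its $1$-blocks add up to its length.

A lap read from a configuration of level $(p,i)$ is \emph{legal} if, for all $u$, the size $g$ of every $u$-block
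satisfies
\[
\begin{array}{l@{\qquad}l}
g=k & \text{if } u=1,\\
|g-N|\leq b^2 & \text{if } 1<u<p,\\
|a+g-N|\leq ip & \text{if } u=p,\\
g=N & \text{if } u>p.
\end{array}
\]
In the third line, $a\in\{0,\dots,p-1\}$ is the value at the beginning of the block. The goal $F$ consists of the safe
words that, from some point on, are sequences of legal laps. The residual of a safe word depends only on its
configuration, so
\[ \res(F)\leq1+\sum_{p=2}^b p\,\varphi(p)\leq b^3. \]

\begin{lemma}\label{lem-laps}
The following hold.
\begin{enumerate}
\item A legal lap has length at least $m_0/8$.
\item A lap that is legal from some configuration is legal from every configuration of higher level.
\item If all $u$-blocks with $u\geq p$ have size $N$, the lap adds $i$ to the value at level $(p,i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition on $p$-blocks implies $|g-N|\leq ip+p-1\leq b^2$. So the length of a legal lap is at least
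\[ k(N-b^2)^{b-1}=m_0\Bigl(\frac{b-1}{b+1}\Bigr)^{b-1}\geq m_0/e^2\geq m_0/8. \]

For the second item, first pass from $(p,i)$ to $(p,i')$ with $i'>i$. The term $a$ changes by less than $p$, while the
tolerance grows by at least $p$. Next pass from $(p,i)$ to $(p',i')$ with $p'>p$. The $u$-blocks with $1<u<p'$ satisfy
$|g-N|\leq b^2$. Those with $u\geq p'$ have size $N$, which is allowed for $u=p'$ because $a<p'\leq i'p'$.

For the third item, such a lap has exactly $N^{b-p+1}$ ticks that are at least $p$, and one of them is $b+1$.
\qed
\end{proof}

The value $a$ appears in the definition of legality so that one register can hold both the counter and the size of the
current $p$-block.

\begin{lemma}\label{lem-laps-mem}
$\mem(F)\leq m_0$.
\end{lemma}
\begin{proof}
We describe a co-B\"uchi automaton that follows the configuration, and has no transition when the action of a color is
undefined. Its $m_0$ states at level $(p,i)$ are the vectors $(\tau_1,\dots,\tau_b)$ with $0\leq\tau_1<k$ and
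$0\leq\tau_u<N+b^2$ for $u\geq2$. The current value is $\tau_p\bmod p$. To \emph{clear} $\tau_u$ is to set it to $0$ if
$u\neq p$, and to the new value if $u=p$.

On tick $j$, the automaton checks the condition on the $u$-block just completed, for each $u<j$. It uses $\tau_u+1$ in place
of $g$ if $u\neq p$, and in place of $a+g$ if $u=p$. It clears these registers and, if $j\leq b$, increments $\tau_j$. If a
check fails, or a register overflows, or the color is not a tick, the transition is \emph{rejecting}: it moves to the new level
and clears all registers. A run accepts if it has finitely many rejecting transitions.

After tick $b+1$, all registers are cleared. From such a state, a lap causes no rejecting transition exactly when it is legal.
An accepting run reads $b+1$ infinitely often, since otherwise the register of the largest tick read infinitely often would keep
overflowing. So each state accepts exactly the residual of its configuration.

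The actions never increase a level, and they preserve strict inequalities between levels. By monotonicity and
Lemma~\ref{lem-laps}(2), the automaton is layered, and Lemma~\ref{lem-layered} applies.
\qed
\end{proof}

\begin{theorem}\label{thm-large}
$\AD(b^3,m_0)\geq nm_0/16$.
\end{theorem}
\begin{proof}
From $\start$, Player~2 moves to $h$ reading $\down^j$ for some $0\leq j<n$, and so selects a level. At $h$ she either starts a
tick round or moves to $\ask_x$, for a level $x$ of her choice. From $\ask_x$, Player~1 returns to $h$ reading any guard $?(x,a)$.

The lap whose $1$-blocks have size $k$ and whose other blocks have size $N$ is legal from every configuration. So all safe histories
ending in $h$ are live. Fix a cs-winning machine. If two safe consistent histories of level $x$ end in $h$ with the same memory, they
have the same value. Otherwise, the choice of the machine at $\ask_x$ would make one of two live histories unsafe.

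For each level $x$, the machine has an outcome of level $x$ that satisfies the goal. This outcome eventually consists of tick rounds,
so its memory ends in a cycle $Z_x$ of $\theta$. Let $Z$ be one of these cycles. Starting just after a tick $b+1$, the ticks along $Z$
form a word $\gamma$ made of $\ell\geq1$ laps. For every $x$ with $Z_x=Z$, each of these laps is legal from some configuration of level
$x$. Moreover, $\gamma$ restores the memory, and therefore adds $0$ to the value at level $x$.

We claim that at most $2\ell$ levels $x$ satisfy $Z_x=Z$. Let $(p_0,i_0)$ be the lowest of them, and let $(p,i)$ be any of them.
\begin{itemize}
\item Suppose $p=p_0$. Then $\gamma$ adds $A+\ell i$ to the value, where $A$ does not depend on $i$. The congruence
$A+\ell i\equiv0\pmod{p_0}$ has at most $\gcd(\ell,p_0)\leq\ell$ solutions.
\item Suppose $p>p_0$. By legality at $(p_0,i_0)$, all $u$-blocks with $u\geq p$ have size $N$. Lemma~\ref{lem-laps}(3) gives
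$\ell i\equiv0\pmod p$, so $p$ divides $\ell$. There are at most $\sum_{p\mid\ell}\varphi(p)=\ell$ such levels.
\end{itemize}
This proves the claim. By Lemma~\ref{lem-laps}(1), $Z$ contains at least $\ell m_0/8$ memory states, hence at least $m_0/16$ for each level
$x$ with $Z_x=Z$. Summing over the distinct cycles gives $|M|\geq nm_0/16$. We conclude by Lemma~\ref{lem-laps-mem} and
Theorem~\ref{thm-faella}.
\qed
\end{proof}

\subsection{A Matching Upper Bound}

Fix a game $G$ whose goal satisfies $\res(F)\leq r$ and $\mem(F)\leq m$. A \emph{good run} is an infinite path of positions
$(s_0,R_0)(s_1,R_1)\ldots$ with $w(s_0s_1\ldots)\in R_0$. Its positions are live, and its suffixes are good runs.

A \emph{trap} is a bottom strongly connected component of the graph of live positions that contains no winning position. Every live position
can reach a winning position or a trap. A path that starts in a trap remains there for as long as it is live. For a set $B$ of positions, let
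$B(s)=\{R\mid(s,R)\in B\}$.

For traps, write $B\leq B'$ if $R\subseteq R'$ for some $s$, some $R\in B(s)$ and some $R'\in B'(s)$. Following paths inside $B$, we see that
then, for \emph{every} $(s,R)\in B$, some member of $B'(s)$ contains $R$. Hence $\leq$ is transitive. It is also antisymmetric: if
$B\leq B'\leq B$, a maximal member of a nonempty $B(s)$ belongs to $B'(s)$, so $B=B'$.

\subsubsection{Circuits.}
A \emph{chain at $s$} is a nonempty set $K$ of residuals, totally ordered by inclusion, such that the pairs $(s,R)$ with $R\in K$ lie in distinct
traps. A member $R$ \emph{survives} a finite path $\pi$ from $s$ if $(\last(\pi),R\pi)$ is live. The chain is \emph{recurrent} if, for every $\pi$
with a survivor, there is a path $\pi'$ from $\last(\pi)$ back to $s$ such that $R\pi\pi'=R$ for all survivors $R$.

Singleton chains are recurrent, and so are nonempty subsets of recurrent chains. Moreover, if all members of a recurrent chain $K$ survive $\pi_0$,
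then $K\pi_0=\{R\pi_0\mid R\in K\}$ is recurrent. Indeed, after a further path, one can return the survivors to $K$ and follow $\pi_0$ again.

\begin{lemma}\label{lem-recurrent}
Let $B_1<\dots<B_l$ be traps, and let $(s,R)\in B_1$. There is a recurrent chain at $s$ that has least element $R$ and consists of one member of each
$B_j(s)$.
\end{lemma}
\begin{proof}
We use induction on $l$, the case $l=1$ being clear. Choose $R'\in B_2(s)$ containing $R$. Let $K'$ be a recurrent chain for $B_2,\dots,B_l$ with least
element $R'$, and let $K=\{R\}\cup K'$. Whenever $R$ survives a path, all of $K$ does.

Consider the finite graph of the pairs $(\last(\pi),K\pi)$, where $R$ survives $\pi$. Choose $\pi_0$ leading to a bottom strongly connected component of
this graph. Since $B_1$ is strongly connected, we may extend $\pi_0$ so that it ends in $s$ and $R\pi_0=R$.

We claim that $K\pi_0$ is recurrent. If $R$ survives a path $\pi$, the resulting pair lies in the same bottom component, so some path leads back to
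$(s,K\pi_0)$. Each member is restored, because it stays in its own trap. If $R$ does not survive, all survivors belong to the recurrent chain $K'\pi_0$.
\qed
\end{proof}

A \emph{circuit} is a triple $(s,\gamma,K)$, where $\gamma$ is a closed path at $s$ with at least one edge, $K$ is a recurrent chain at $s$, and
\[ R\gamma=R\quad\text{and}\quad w(\gamma^\omega)\in R\qquad\text{for all }R\in K. \]
The circuit \emph{serves} the traps containing the positions $(s,R)$ with $R\in K$. Its \emph{load} on a state is the number of times that $\gamma$ leaves
that state. Our aim is to serve all traps with a small total load on each state. The next lemma does so for an antichain.

\begin{lemma}\label{lem-antichain}
Let $\mathcal B$ be an antichain of traps and let $X\subseteq S$. Suppose that each $B\in\mathcal B$ contains a good run whose states lie in $X$. Then there are
circuits with singleton chains, one serving each $B\in\mathcal B$, whose total load is at most $m$ on each state of $X$ and zero elsewhere.
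\end{lemma}
\begin{proof}
Let $Y$ be the set of positions that lie in a trap of $\mathcal B$ and have their state in $X$. Consider the sets $U\subseteq Y$ that contain a good run in each
$B\in\mathcal B$, and for which each $U(s)$ is upward closed in $Y(s)$. The set $Y$ is one of them. Let $U$ be a minimal one. Then:
\begin{enumerate}
\item[(a)] Comparable members of $Y(s)$ belong to the same trap, since $\mathcal B$ is an antichain.
\item[(b)] If $U(s)\neq\emptyset$, then $U(s')\neq\emptyset$ for some successor $s'$ of $s$. Otherwise we could delete all positions with state $s$.
\item[(c)] Every good run in $U$ visits some $(s,R)$ with $R$ minimal in $U(s)$. Indeed, by (a), the trap of the run contains such a position. If the run avoided it,
we could delete it from $U$.
\end{enumerate}

For each nonempty residual $D$, choose a nonempty finite set $W_D\subseteq D$ of ultimately periodic words such that, for all residuals $R$, $W_D\subseteq R$ implies
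$D\subseteq R$. This is possible because each nonempty $\omega$-regular set $D\setminus R$ contains an ultimately periodic word.

We build a game $H$ with goal $F$. It contains the states $s$ with $U(s)\neq\emptyset$, which keep their colors and now belong to Player~2. At $s$, she chooses between
two blank states of Player~1, one for \emph{continuing} and one for \emph{testing}. When she continues, Player~1 selects a successor $s'$ of $s$ with $U(s')\neq\emptyset$,
which exists by (b). When she tests, he declares some $D\in U(s)$ by moving to a further blank state. There Player~2 selects a lasso of fresh states that spells a word of $W_D$.

For each $B\in\mathcal B$, take the first position of a good run in $U\cap B$. This position is winning in $H$: Player~1 follows the run, and declares the true residual if tested.
Apply Lemma~\ref{lem-uniform} to $H$. A state $s$ and a memory state $\mu$ determine both the declaration $D(s,\mu)$ made under a test, and the next pair $\Phi(s,\mu)$ reached
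without a test.

Start the machine at the position chosen for $B$, and let Player~2 always continue. We obtain an eventually periodic sequence of triples $(s_j,\mu_j,R_j)$, whose positions form a good
run and hence stay in $B$. The machine would also win if tested at step $j$, so
\[ D(s_j,\mu_j)\subseteq R_j\qquad\text{for all }j. \]
Therefore the run lies in $U$. By (a), we also have $D(s_j,\mu_j)\in B(s_j)$, so the pair $(s_j,\mu_j)$ determines $B$. Thus different traps lead to disjoint cycles of $\Phi$. Together,
these cycles visit each state at most $m$ times.

By (c), there is an index $j$ in the periodic part such that $R_j$ is minimal in $U(s_j)$. Then $D(s_j,\mu_j)=R_j$. Let $\gamma$ be the closed path of $G$ traced by one turn of the cycle of
$\Phi$ from $(s_j,\mu_j)$. The displayed inclusion, applied after this turn, gives $R_j\subseteq R_j\gamma$. So the sequence $R_j,R_j\gamma,R_j\gamma^2,\dots$ is nondecreasing. It is also
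periodic, and therefore constant. Hence $(s_j,\gamma,\{R_j\})$ is a circuit serving $B$.
\qed
\end{proof}

\begin{lemma}\label{lem-cover}
For each integer $d\geq1$, all traps can be served by circuits whose chains have at most $d$ members, with total load at most $m(3r^{2/3}+r/d)$ on each state.
\end{lemma}
\begin{proof}
Give all states of $G$ to Player~1, so that live positions become winning. The machine of Lemma~\ref{lem-uniform} then defines a map from $S\times M$ to itself. On each cycle $Z$ of this map, fix
a base point. Let $s_Z$ be its state, $\beta_Z$ the closed path traced from it, and $X_Z$ the set of states on that path. If $\beta_Z$ leaves $s$ exactly $m_Z(s)$ times, then $\sum_Z m_Z(s)\leq m$.

Started at a position of a trap $B$, the machine produces a good run and reaches the base point of some cycle $Z$. We \emph{assign} $B$ to $Z$. Some residual $R_B\in B(s_Z)$ then contains
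$w(\beta_Z^\omega)$. Define the \emph{weight} of $B$ by
\[ \wt(B)=\min_{s\in X_Z}|B(s)|\geq1. \]
Since traps are disjoint, for each state $s$ the traps assigned to cycles through $s$ have total weight at most $r$. Put $t=r^{1/3}/2$. We serve the traps in two phases.

\smallskip\noindent\emph{First phase.}
As long as some cycle $Z$ has an antichain of unserved traps assigned to it, of total weight at least $t$, serve this antichain by Lemma~\ref{lem-antichain} with $X=X_Z$. A given state belongs to $X$ in at
most $r/t$ of these steps. Its load is therefore at most $mr/t$.

\smallskip\noindent\emph{Second phase.}
Fix $Z$ and write $\beta=\beta_Z$. For $i\geq0$, consider the remaining traps assigned to $Z$ whose weight lies in $[2^i,2^{i+1})$. Any antichain among them has fewer than $t/2^i$ elements. So there are no
such traps unless $2^i<t$, and by Dilworth's theorem they can be partitioned into fewer than $t/2^i$ totally ordered families.

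For each family, with least trap $B$, apply Lemma~\ref{lem-recurrent} to $(s_Z,R_B)$. All members of the resulting chain contain $w(\beta^\omega)$, so they survive every power of $\beta$. Applying a large enough
power gives a recurrent chain in which every member $R$ still contains $w(\beta^\omega)$ and has a \emph{period}, that is, a least $p\geq1$ with $R\beta^p=R$.

The period of $R$ is at most the weight of its trap. Indeed, $\beta$ permutes the $p$ residuals $R,R\beta,\dots,R\beta^{p-1}$. Every prefix of $\beta$ is thus injective on them, and sends them to positions of the
same trap.

Group the members of the chain by period. Cut each group into \emph{full} pieces of size $d$ and at most one smaller piece. A piece $K$ of period $p$ gives the circuit $(s_Z,\beta^p,K)$, whose load on $s$ is
$p\,m_Z(s)$.

A full piece of period $p$ serves traps of total weight at least $dp$. So the periods of all full pieces for $Z$ add up to at most $r/d$. Within one family, the smaller pieces have distinct periods below $2^{i+1}$, whose
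sum is less than $2^{2i+1}$. So the periods of all smaller pieces for $Z$ add up to at most
\[ \sum_{i\,:\,2^i<t}\frac{t}{2^i}\,2^{2i+1}\leq4t^2. \]
Summing over $Z$ and adding the first phase, the load on each state is at most
\[ m\,(r/t+4t^2+r/d)=m\,(3r^{2/3}+r/d), \]
as required.
\qed
\end{proof}

\subsubsection{From circuits to a strategy.}
While following a circuit, the strategy will not know which member of the chain is the true residual. Recurrence allows it to recover when Player~2 leaves the circuit.

\begin{theorem}\label{thm-upper}
For each integer $d\geq1$,
\[ \AD(r,m)\leq m\,(1+3r^{2/3}+r/d)+r^d+1. \]
\end{theorem}
\begin{proof}
Fix the circuits of Lemma~\ref{lem-cover}. To \emph{update} a pair $(s,K)$, where $K$ is a set of residuals, along a path from $s$, apply the path to each member and discard the results that are not live. A \emph{candidate}
is a pair with $K\neq\emptyset$ that is either $(s,\{R\})$ for a live position $(s,R)$, or an update of $(s_0,K_0)$ for one of the circuits $(s_0,\gamma,K_0)$. Candidates have at most $d$ members, and their nonempty updates are
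candidates.

A \emph{target} is a pair $(s,\{R\})$ with $(s,R)$ winning, or a pair $(s_0,K)$ with $\emptyset\neq K\subseteq K_0$ for one of the circuits $(s_0,\gamma,K_0)$. From each candidate, some path leads to a target while keeping all
members live. For a singleton, this holds because a winning position or a trap is reachable, and every trap is strongly connected and served. For the other candidates, it is the definition of recurrence.

The strategy has three modes.
\begin{itemize}
\item In \emph{search mode}, it stores a set $K$ and updates it along each edge. Initially $K$ is the singleton of the true residual, or is empty if the initial position is not live. At a candidate that is not a target, it plays the
first edge of a shortest path as above. At a target, it switches at once to the corresponding mode below. If $K=\emptyset$, it plays arbitrarily.
\item In \emph{winning mode}, it runs the machine of Lemma~\ref{lem-uniform} for $G$ from $\iota(s,R)$ forever.
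\item In \emph{circuit mode}, it stores a circuit $(s_0,\gamma,K_0)$ and a place on $\gamma$, and follows $\gamma$ repeatedly. If an edge $e$ departs from $\gamma$ after a prefix $\gamma'$ of the current turn, it returns to search mode
with the update of $(s_0,K_0)$ along $\gamma'e$.
\end{itemize}
At each state, the three modes use at most $r^d+1$, $m$, and $m(3r^{2/3}+r/d)$ memory states, respectively.

Consider the live histories consistent with this strategy. Until the first target, the stored set is the singleton of the true residual. If that target is a winning position, the strategy wins from then on. Otherwise the true position lies in a
trap. In that case no later history is winning, and winning mode is never entered, because all later candidates consist of positions in traps. So the strategy enters winning mode at the first winning history, and it is strongly winning.

By induction, after a live consistent history the true residual belongs to $K$ in search mode, and to $K_0\gamma'$ in circuit mode. In circuit mode, Player~2 can help to follow $\gamma$ forever. This outcome satisfies the goal, since every member of
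$K_0$ contains $w(\gamma^\omega)$. In search mode, she can follow shortest paths as Player~1 does, which leads to winning mode or to circuit mode with the history still live. So the strategy is cs-winning, and by Theorem~\ref{thm-faella} it is admissible.
\qed
\end{proof}

\subsection{The Worst Case}

It remains to choose the parameters.

\begin{theorem}\label{thm-main}
For all $r,m\geq2$,
\[ \AD(r,m)=\Theta\Bigl(\frac{rm}{1+\log_r m}+r^{2/3}m\Bigr). \]
\end{theorem}
\begin{proof}
Let $\lambda=\log_r m$. For the upper bound, apply Theorem~\ref{thm-upper} with $d=\max\{1,\lfloor\lambda\rfloor\}$. Then $d\geq(1+\lambda)/3$ and $r^d\leq\max\{r,m\}$. Also $r\leq rm/(1+\lambda)$, because $1+\lambda\leq1+\log_2m\leq m$.

For the lower bound, recall that $\AD(r,m)\geq m$, so we may assume that $r$ exceeds a suitable absolute constant. If $m\leq3$, then $\AD(r,m)\geq\SW(r,2)=\Omega(r)$ suffices. Assume that $m\geq4$.

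If $\lambda<r^{1/3}$, the second term of the formula is at most twice the first. Put
\[ n=\lfloor r/4\rfloor,\quad k=\lfloor m/2\rfloor,\quad
   E=\min\{k,\lfloor\sqrt n\rfloor\},\quad d=1+\lceil\log_E k\rceil. \]
Then $E+k\leq m$ and $d=O(1+\lambda)=O(r^{1/3})$, so $dE\leq n$ for large $r$. Theorem~\ref{thm-small} gives $\AD(r,m)=\Omega(rm/(1+\lambda))$.

If $\lambda\geq r^{1/3}$, the first term is at most the second. Put $b=\lfloor r^{1/3}\rfloor$. Then
\[ (b^3+b^2)^{b-1}\leq b^{3b}\leq r^{r^{1/3}}\leq m, \]
so we can choose $k\geq1$ with $m/2\leq m_0\leq m$. Theorem~\ref{thm-large} gives $\AD(r,m)=\Omega(b^2m)=\Omega(r^{2/3}m)$.
\qed
\end{proof}

\section{Conclusions and Future Work}

For $\omega$-regular goals, the three criteria have different costs once winning requires memory. Exploiting the mistakes of the opponent has an additive cost. Recovering also from one's own mistakes requires, in the worst case, a constant fraction of the full
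product with the residuals. Admissibility is as expensive as subgame perfection when $m$ is polynomial in $r$, and cheaper by a factor of order $r^{1/3}$ when $m$ is very large.

Two questions about the model remain open. First, our examples use many colors, and we do not know the worst case over a fixed alphabet. Second, Lemma~\ref{lem-antichain} applies the hypothesis $\mem(F)\leq m$ to a game with blank states. We do not know whether
Theorem~\ref{thm-upper} still holds when $m$ is measured on fully colored games only.

\end{document}
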